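# The Worst-Case Memory Cost of E(2)-Steerability

Claude

*Autonomous unpublished manuscript*

## Abstract

When $G$-steerable convolutions replace conventional ones, the number of channels is usually kept fixed or multiplied by about $\sqrt{|G|}$. Multiplying it by $|G|$ preserves the accuracy on every $G$-invariant task. We show that, at finite precision, no choice of field types, nonlinearities or depth improves this factor in the worst case.

We construct a $\mathrm D_4$-invariant task on periodic binary images which a conventional CNN solves with $c$ bits per feature vector. For each $G\le\mathrm D_4$, a $G$-steerable network has accuracy at most $\frac12+\varepsilon$ if one of its layers stores at most $(1-\varepsilon)|G|c$ bits per feature vector at the same stride and has a receptive field below a small constant fraction of the image.

For tasks on $k$ keypoints we determine the exact factor for every finite $G\le\mathrm O(2)$, in the limit of many bits and vanishing error. It is the size of the smallest subset of $G$ any $k$ of whose translates intersect, which is of order $|G|^{1-1/k}$. For $\mathrm{SO}(2)$ and $\mathrm O(2)$, no finite factor suffices for all keypoint tasks. Our hard tasks are synthetic, and their conventional solutions are invariant only on the data distribution.

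## 1 Introduction

Steerable CNNs [1, 2] guarantee equivariance by giving every feature map a transformation law. Weiler and Cesa [1] solved the resulting kernel constraint for the groups $G\le\mathrm O(2)$ and compared a wide range of field types and nonlinearities. Regular fields performed very well, but each occupies $|G|$ channels. Quotient fields, group pooling and vector field nonlinearities [3] are ways of using fewer, and new compression schemes continue to appear [4].

On natural images, the models of [1] outperformed conventional CNNs at equal parameter count, which means a widening by roughly $\sqrt{|G|}$. They did so even at equal channel count. This raises the question of whether a good choice of field types can always make steerability that cheap.

Elesedy and Zaidi [5] asked whether networks with non-equivariant layers can do better on equivariant tasks. Bökman and Kahl [6] showed that they can when the network is small, using data in which a feature always occurs in several orientations at once. For two-layer ReLU networks, Chen et al. [7] exhibited an invariant function whose neuron count doubles under layerwise equivariance, and showed that a factor $|G|$ always compensates. These results leave open whether depth, other representations or other nonlinearities remove the cost.

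In this work we prove lower bounds which allow all of these, and match them by constructions for finite groups. Features are measured in bits.

- **Dense feature maps.** For every symmetry group $G\le\mathrm D_4$ of the pixel grid, the factor $|G|$ is necessary in layers whose receptive field is a sufficiently small fraction of the image (Theorem 1).
- **Keypoints.** If features are stored at $k$ points, the asymptotic factor for finite $G$ is exactly the discrete Kakeya number $\kappa_k(G)$ studied by Alon, Bukh and Sudakov [8] (Theorems 2 and 3). A widening by $\sqrt{|G|}$ has the right order for pairs of points, but not for triples.
- **Continuous groups.** One conventional binary channel can outperform any prescribed number of $\mathrm{SO}(2)$-steerable channels of bounded precision (Theorem 4).

Our tasks develop the co-occurrence idea of [6]. The label can be read from the filter responses in any one orientation, provided that distant parts of the image all use the same one. A conventional CNN agrees on an orientation for free, while a local steerable layer cannot.

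This resembles the gap between shared and private randomness in simultaneous communication [9, 10, 11], and our pooling operation uses the idea behind cyclic quorum systems [12]. The lower bounds combine a symmetrization argument with density-restoring partitions [13] and the inner product extractor [14]. Theorem 4 uses a $\chi^2$ computation in the style of [15].

The results concern the memory occupied by features. They do not limit the gains of equivariance in parameter count or generalization.

## 2 The memory cost of steerable feature fields

Section 2.1 defines the networks we compare. We then treat dense feature maps (2.2), the pooling of regular fields at keypoints (2.3) and continuous groups (2.4). Proofs are given in the appendices. Logarithms have base 2.

### 2.1 Steerable encoders and their size

A *task* is a distribution of triples $(f,V,y)$, where $f$ is an image, $V$ is a finite set of *sites* at which features are stored, and $y$ is a label. It is *$G$-invariant* if $(g\cdot f,gV,y)$ has the same law for all $g\in G$, where $(g\cdot f)(x)=f(g^{-1}x)$.

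We cut a network after some layer, counting skip connections which cross the cut as part of that layer. The part before the cut is the *encoder*. It has *radius* $r$ if its output at each site $v$ is $\varphi(p_v)$, where $p_v$ is the patch of radius $r$ around $v$. It is *$G$-steerable* if, for some representation $\rho$,

$$\varphi(g\cdot p)=\rho(g)\,\varphi(p)\qquad\forall g\in G. \tag{1}$$

Every stack of exactly equivariant layers satisfies (1), whatever its depth, field types and nonlinearities. The part after the cut is the *head*. It may be any randomized function of the sites and their features.

We also admit random encoders. The sites then carry i.i.d. noise variables $\xi_v$ with a $G$-invariant law. The map $\varphi$ may read the noise within its patch, and (1) is required when patch and noise are transformed together. This covers randomly chosen local reference frames.

An encoder has *size* $m$ in either of two cases.

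- **Quantized features.** The map $\varphi$ takes at most $2^m$ values. An example is $w$ channels of $b$ bits each, with $m=wb$.
- **Real features.** The map $\varphi$ takes values in $\mathbb R^w$, the representation $\rho$ is orthogonal, and the head receives each channel with independent $\mathcal N(0,\sigma^2)$ noise added. We require $\|\varphi\|^2\le w\sigma^2(4^b-1)$ and put $m=wb$.

Let $Y_v$ be what the head receives from $v$. The entropy bound in the first case, and the capacity of the Gaussian channel in the second, give

$$I\big(f,\xi\,;\,(Y_v)_{v\in W}\big)\le |W|\,m \tag{2}$$

for every fixed set $W$ of sites and every image distribution. Our lower bounds hold in both cases. Our constructions use quantized features.

### 2.2 Regular fields on the pixel grid

For finite $G$, every conventional encoder $\varphi$ has the *regular lift*

$$a(g):=\varphi(g^{-1}\cdot p),\qquad g\in G. \tag{3}$$

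Replacing $p$ by $h\cdot p$ turns $a(g)$ into $a(h^{-1}g)$. Hence $a$ is a stack of regular fields, with $|G|$ times the size of $\varphi$. We call $a(g)$ the *view* in orientation $g$.

Our first result says that this construction cannot be improved. We divide the pixel grid into square cells of side $s=O(\sqrt c)$ and take the cell centers as sites, which corresponds to stride $s$. A patch of radius $r$ consists of $(2r+1)^2$ cells.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\alpha>0$ such that the following holds for every even $c\ge2$. For infinitely many $n$ there is a two-class task on periodic binary images of $n\times n$ cells, invariant under $\mathrm D_4$ and under translations by whole cells, such that:*

*(a) A conventional ReLU CNN with at most $c$ binary channels per convolutional layer has accuracy $1$.*

*(b) For every $G\le\mathrm D_4$, a $G$-steerable CNN with at most $c$ binary regular fields per convolutional layer has accuracy $1$.*

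*(c) For every $G\le\mathrm D_4$, each $G$-steerable encoder of radius at most $\alpha n$ and size at most $(1-\varepsilon)|G|c$ has accuracy at most $\frac12+\varepsilon$, with any head.*

One narrow layer is enough for (c) to apply. All layers before and after it may be arbitrarily wide. The proof is in Appendix B.

### 2.3 Pooling of regular fields at keypoints

Now let images live on $\mathbb R^2$ and let $V$ consist of $k$ keypoints. Regular fields can then be compressed, because the $k$ sites only need to keep one orientation in common.

Call $U\subseteq G$ *$k$-intersecting* if

$$g_1U\cap\dots\cap g_kU\neq\emptyset\qquad\forall g_1,\dots,g_k\in G,$$

and let $\kappa_k(G)$ be the least size of such a set. Equivalently, $U$ contains a right translate of every set of at most $k$ elements, which is the Kakeya-type condition of [8]. For finite $G\le\mathrm O(2)$ one has (Appendix C.1)

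$$|G|^{1-1/k}\le\kappa_k(G)\le144\,|G|^{1-1/k},\qquad \kappa_k(G)=|G|\ \text{ for }k\ge|G|. \tag{4}$$

Given a local frame $\xi\in G$, we define *$U$-pooling* of a regular feature vector by

$$\operatorname{pool}_U(a,\xi):=\big(\xi,\ (a(\xi u))_{u\in U}\big). \tag{5}$$

The frame is stored as a one-hot regular field, and the other entries are scalar fields. For $U=\{e\}$ and $\xi=\arg\max a$, this keeps the maximum and its position, as the vector field nonlinearity [3] does.

**Theorem 2.** *Let $G\le\mathrm O(2)$ be finite and consider any $G$-invariant task with $|V|=k$. Suppose a deterministic conventional encoder with at most $2^c$ values achieves error $\delta$. Then a random $G$-steerable encoder of the same radius and of size*

$$\kappa_k(G)\,c+\log|G|$$

*achieves error $\delta$. A deterministic one of size $\kappa_k(G)c+3\log|G|$ achieves error at most $|G|\delta$.*

A steerable encoder could do much more than select views. It could mix them, hash them, or compute invariants of them. The next theorem shows that none of this improves the leading constant.

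**Theorem 3.** *Let $G\le\mathrm O(2)$ be finite, $k\ge2$, $c\ge1$ and $r\ge1$. There is a $G$-invariant two-class task with $|V|=k$ on which a conventional encoder of radius $1$ with $c$ binary channels has error $0$, and for which the following holds.*

*Let a $G$-steerable encoder of radius at most $r$ and size $m$ achieve error $\delta$. Then for every $\varepsilon\in(0,1)$ with $d:=2k\log(2k|G|/\varepsilon)<c$,*

$$1-\delta\le\frac12+\varepsilon+\frac{|G|}2\left(\frac{m+2}{|G|(c-d)}\right)^k, \tag{6}$$

$$m+2\ge\kappa_k(G)\,(c-d)\Big(1-2^{|G|}(2\delta+2\varepsilon)^{1/k}\Big). \tag{7}$$

Fix $G$ and $k$, take $\varepsilon=c^{-k}$, and let $c\to\infty$. By (7), a vanishing error requires $m\ge(1-o(1))\kappa_k(G)c$. For error $0$, the least size $m^*$ which suffices for all tasks solvable with $c$ conventional bits satisfies

$$\boxed{\ \kappa_k(G)\,c-O_{G,k}(\log c)\ \le\ m^*\ \le\ \kappa_k(G)\,c+\log|G|.\ }$$

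Both theorems are proved in Appendix C.

### 2.4 Continuous groups

For $\mathrm{SO}(2)$ and $\mathrm O(2)$ the regular lift is infinite-dimensional, and one works with finitely many irreducible fields instead. No fixed number of them is enough, even for a simple task: deciding whether pairs of patterns agree or disagree in the direction of the line joining them.

**Theorem 4.** *For all $N\ge2$ and $r\ge1$ there is an $\mathrm O(2)$-invariant two-class task with $2N$ keypoints on which a conventional encoder of radius $1$ with one binary channel has accuracy $1$. Every $\mathrm C_N$-steerable encoder of radius at most $r$ and size $m$ has accuracy at most*

$$\frac12+\frac m{\sqrt N}.$$

*In particular, this holds for $\mathrm{SO}(2)$- and $\mathrm O(2)$-steerable encoders.*

The proof is in Appendix D.

## 3 Comparison of model designs

We now evaluate the bounds for designs considered in [1]. All numbers are consequences of the theorems for our tasks. We ran no experiments.

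**Unscaled and parameter-matched models:** For $G=\mathrm D_4$, these widen a layer by factors of $1$ and about $2.8$, whereas Theorem 1 requires almost $8$. For a group of order 16, such as $\mathrm C_{16}$ or $\mathrm D_8$, Eq. (6) gives the following upper bounds on the accuracy as $c\to\infty$.

| widening $m/c$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|
| $1$ | 53.2% | 50.2% | 50.1% |
| $\sqrt{16}=4$ | 100% | 62.5% | 53.2% |

**Quotient fields, irreps and pooling:** By Theorem 1, none of these uses less memory than regular fields on the pixel grid in the worst case, up to a factor $1-\varepsilon$. For two keypoints, in contrast, $U$-pooling gives a saving on every invariant task without any loss of accuracy.

| group | $\mathrm C_4$ | $\mathrm C_8$ | $\mathrm C_{12}$ | $\mathrm C_{16}$ |
|---|---|---|---|---|
| $\kappa_2$ | 3 | 4 | 4 | 5 |
| $U$ | $\{0,1,2\}$ | $\{0,1,2,4\}$ | $\{0,1,3,7\}$ | $\{0,1,2,5,8\}$ |

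**Group restriction:** Theorem 1 uses the same task for all subgroups of $\mathrm D_4$. After a restriction to $H$, the network in (b) can discard all but $|H|$ views, and (c) shows that this is essentially optimal. Restriction can therefore save memory even when the data distribution has the full symmetry.

**Shared frames:** The bounds need locality. If one random element of $G$ were shared by all sites, each site could store that element and the corresponding view, at size $c+\log|G|$.

## 4 Conclusions

At finite precision, the worst-case cost of making a local layer steerable is a factor $|G|$ on the pixel grid and, asymptotically, a factor $\kappa_k(G)$ for $k$ keypoints. For continuous groups it is unbounded. The success of unscaled steerable models in [1] must therefore rest on properties of the data beyond invariance. Which properties these are, and whether $U$-pooling helps in trained networks, remains open.

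---

# Appendix

## A A lower bound for equivariant messages

Let $\Theta$ be a set of $N$ orientations on which a finite group $G$ acts freely. Put $\Omega=(\mathbb F_2^c)^\Theta$, with the action $(g\cdot x)(\theta)=x(g^{-1}\theta)$. We write $x_K$ for the restriction of $x$ to $K\subseteq\Theta$, and $\mathsf H$ for entropy.

### A.1 Known and unknown views

The first lemma is an entropy form of the density-restoring partition of [13]. It splits a distribution into classes on which a few views are fixed and the others remain unpredictable.

**Lemma 1.** *Let $0<d<c$ and let $\mu$ be a distribution on $\Omega$. Its support has a partition into classes $Q$, with labels $J(Q)\subseteq\Theta$, such that*

*(i) $\mu(x_K=\beta\mid Q)\le2^{-d|K|}$ for all $K\subseteq\Theta\setminus J(Q)$ and all $\beta$;*

*(ii) $(c-d)\sum_Q\mu(Q)|J(Q)|\le cN-\mathsf H(\mu)+2$.*

*Proof.* Put $P_1=\operatorname{supp}\mu$. While $P_j\neq\emptyset$, choose an inclusion-maximal $J$ for which some $\beta$ satisfies $\mu(x_J=\beta\mid P_j)\ge2^{-d|J|}$. The empty set always qualifies, and ties are broken by a fixed rule. Give $Q_j=\{x\in P_j:x_J=\beta\}$ the label $J$, and put $P_{j+1}=P_j\setminus Q_j$.

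If (i) failed for some $K$, then $J\cup K$ would qualify, contradicting maximality.

For (ii), note that $|Q_j|\le2^{c(N-|J(Q_j)|)}$ and $\mu(Q_j)\ge2^{-d|J(Q_j)|}\mu(P_j)$. Therefore

$$\mathsf H(\mu)\le\sum_j\mu(Q_j)\log\frac{|Q_j|}{\mu(Q_j)}\le cN-(c-d)\sum_j\mu(Q_j)|J(Q_j)|+\sum_j\mu(Q_j)\log\frac1{\mu(P_j)}.$$

Since $\mu(Q_j)=\mu(P_j)-\mu(P_{j+1})$, the last sum is a lower Riemann sum for $\int_0^1\log(1/u)\,du<2$. ∎

### A.2 Reduction to intersections of random sets

Call functions $F_\theta:\Omega^k\to\mathbb F_2$, $\theta\in\Theta$, *coupled* if for each $i\le k$ they can be written as

$$F_\theta(X)=\langle X_i(\theta),t_{i,\theta}\rangle+h_{i,\theta}, \tag{8}$$

where $t_{i,\theta}$ and $h_{i,\theta}$ depend only on $X_{-i}=(X_j)_{j\ne i}$, and $(t_{i,\theta})_\theta$ is uniform on $\Omega$ when $X_{-i}$ is uniform. In the associated task, $y\in\mathbb F_2$ is uniform and $X$ is uniform subject to

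$$F_\theta(X)=y\qquad\forall\theta\in\Theta. \tag{9}$$

Each $X_i$ is passed through its own independent channel, producing a message $M_i$. A channel is *equivariant* if $G$ acts on its outputs and the output on $g\cdot x$ has the law of $g$ applied to the output on $x$.

**Lemma 2.** *Let the $F_\theta$ be coupled. Let the channels be equivariant, with $I(X_i;M_i)\le m$ for uniform $X_i$. Let $\varepsilon\in(0,1)$, assume $d:=2k\log(2kN/\varepsilon)<c$, and put $\lambda=(m+2)/(c-d)$.*

*Then there are independent random sets $J_1,\dots,J_k\subseteq\Theta$, with $G$-invariant laws and $\mathbb E|J_i|\le\lambda$, such that every predictor of $y$ from the messages has error*

$$\delta\ge\tfrac12\Pr[J_1\cap\dots\cap J_k=\emptyset]-\varepsilon. \tag{10}$$

*If the channels are equal, the $J_i$ are identically distributed. In all cases,*

$$1-\delta\le\frac12+\varepsilon+\frac{|G|}2\Big(\frac\lambda{|G|}\Big)^k. \tag{11}$$

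*Proof.* All probabilities and expectations below refer to uniform $X$, without the condition (9).

**The sets $J_i$.** Let $\mu_i$ be the posterior of $X_i$ given $M_i$. By equivariance, $(g\cdot X_i,g\cdot M_i)$ has the law of $(X_i,M_i)$. Hence the random measure $\mu_i$ has a $G$-invariant law.

Draw $\gamma_i\in G$ uniformly and independently. Apply Lemma 1 to $\gamma_i^{-1}\cdot\mu_i$ and move the classes and labels back by $\gamma_i$. Let $Q_i$ be the class containing $X_i$, and $J_i$ its label.

Since the law of $\mu_i$ is invariant, $\gamma_i^{-1}\cdot\mu_i$ is independent of $\gamma_i$. The conditional law of $\gamma_i^{-1}J_i$ given $(\mu_i,\gamma_i)$ depends only on $\gamma_i^{-1}\cdot\mu_i$. So $\gamma_i^{-1}J_i$ is independent of $\gamma_i$ too, and $J_i$ has a $G$-invariant law. Averaging Lemma 1(ii) and using $cN-\mathbb E\,\mathsf H(\mu_i)=I(X_i;M_i)$ gives $\mathbb E|J_i|\le\lambda$.

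Put $Z_i=(M_i,\gamma_i,Q_i)$ and $Z=(Z_i)_i$. The pairs $(X_i,Z_i)$ are independent. We give all of $Z$ to the predictor, which can only help it.

**The likelihoods.** For $S\subseteq\Theta$ let $\chi_S=(-1)^{\sum_{\theta\in S}F_\theta(X)}$, and define

$$L_y:=\mathbb E\big[2^N\mathbf 1\{F_\theta(X)=y\ \forall\theta\}\,\big|\,Z\big]=1+\sum_{S\neq\emptyset}(-1)^{y|S|}\,\mathbb E[\chi_S\mid Z]. \tag{12}$$

Under label $y$, the law of $Z$ has density $L_y/\mathbb EL_y$ with respect to its law under uniform $X$.

Write $\tau=2^{-d/(2k)}=\varepsilon/(2kN)$. Then

$$k\sum_{S\neq\emptyset}\tau^{|S|}\le k\big(e^{\varepsilon/(2k)}-1\big)\le\varepsilon. \tag{13}$$

By (8), the average of $\chi_S$ over $X_1$ vanishes unless $t_{1,\theta}=0$ for all $\theta\in S$. Thus $|\mathbb E\chi_S|\le2^{-c|S|}\le\tau^{|S|}$, and so $|\mathbb EL_y-1|\le\varepsilon$. In particular, (9) has solutions for both labels.

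**The Fourier terms.** Fix $S\ne\emptyset$ and let $B_i=\mathbb E[\chi_S\mid Z,X_{-i}]$. Given $Z$ and $X_{-i}$, the variable $X_i$ has law $\mu_i(\cdot\mid Q_i)$. By (8),

$$|B_i|=\Big|\sum_x\mu_i(x\mid Q_i)\,(-1)^{\sum_{\theta\in S}\langle x(\theta),t_{i,\theta}\rangle}\Big|.$$

The vector $(t_{i,\theta})_\theta$ is uniform and independent of $Z_i$. Expanding the square shows that $\mathbb E[B_i^2\mid Z_i]$ is the probability that two independent samples from $\mu_i(\cdot\mid Q_i)$ agree on $S$. Lemma 1(i) then gives

$$\mathbb E[B_i^2\mid Z_i]\le2^{-d|S\setminus J_i|}.$$

Let $E$ be the event $\bigcap_iJ_i=\emptyset$. On $E$ the sets $S\setminus J_i$ cover $S$, so one of the events $E_i=\{|S\setminus J_i|\ge|S|/k\}$ occurs. Each $E_i$ is determined by $Z_i$. By Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E\big[\mathbf 1_E\,|\mathbb E[\chi_S\mid Z]|\big]\le\sum_i\mathbb E\big[\mathbf 1_{E_i}|B_i|\big]\le k\tau^{|S|}.$$

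**The error.** Summing over $S$ and using (12) and (13) yields $\mathbb E[\mathbf 1_E\min(L_0,L_1)]\ge\Pr[E]-\varepsilon$. The Bayes error is therefore

$$\frac12\,\mathbb E\min\Big(\frac{L_0}{\mathbb EL_0},\frac{L_1}{\mathbb EL_1}\Big)\ge\frac{\Pr[E]-\varepsilon}{2(1+\varepsilon)}\ge\frac12\Pr[E]-\varepsilon,$$

which proves (10).

Finally, $\Pr[\theta\in J_i]$ is constant on each orbit. Orbits have $|G|$ elements, so this probability is at most $\lambda/|G|$. By independence,

$$1-\Pr[E]\le\sum_\theta\prod_i\Pr[\theta\in J_i]\le\lambda\,(\lambda/|G|)^{k-1},$$

which gives (11). ∎

## B Proof of Theorem 1

**The task.** Choose an integer $q\ge3$ with $4(1-\varepsilon/2)^{q^2}\le\varepsilon/2$. Put $\alpha=\varepsilon/(256q)$ and $n=q\ell$, where $\ell$ is a sufficiently large integer.

Choose the cell side $s=O(\sqrt c)$ so that a cell centered at the origin contains $c$ pixel centers $\pi_1,\dots,\pi_c$ in the open octant $0<x_2<x_1$. The $8c$ pixels $\theta\pi_j$, $\theta\in\mathrm D_4$, are distinct. In cell $v$, let $a_{v,\theta}\in\mathbb F_2^c$ list the values of the pixels $\theta\pi_1,\dots,\theta\pi_c$. All other pixels are zero.

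Split $a_{v,\theta}$ into halves $a'_{v,\theta}$ and $a''_{v,\theta}$. With $e_1=(1,0)$ and cell indices modulo $n$, define

$$F_\theta=\sum_v\big\langle a'_{v,\theta},\,a''_{v+\ell\theta e_1,\,\theta}\big\rangle\in\mathbb F_2.$$

Draw $y$ uniformly, and draw the bits uniformly subject to $F_\theta=y$ for all $\theta\in\mathrm D_4$.

Cell translations preserve each $F_\theta$. An element $g\in\mathrm D_4$ replaces $a_{v,\theta}$ by $a_{g^{-1}v,g^{-1}\theta}$, and hence $F_\theta$ by $F_{g^{-1}\theta}$. The task is therefore invariant.

**(a)** A convolution of stride $s$ copies $a_{v,e}$ into $c$ channels. Each of the next $\ell$ convolutions, of size $3\times3$, shifts the second half of the channels by one cell. A pointwise layer forms the products $\operatorname{ReLU}(a'_j+a''_j-1)$. After global sum pooling, the classifier returns the parity of the total, which is $F_e=y$.

**(b)** Run this network in each orientation $g\in G$. The copies form regular fields, and the copy for $g$ returns $F_g=y$. Averaging their outputs gives an invariant prediction.

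**(c)** Divide the image into $k=q^2$ blocks of $\ell\times\ell$ cells. Let $z_i$ be the center of block $i$, and let $O$ be the $\mathrm D_4$-invariant set of offsets from $z_i$ to its cells. Put

$$X_i(\theta)=(a_{z_i+\theta o,\,\theta})_{o\in O}\in\mathbb F_2^{c'},\qquad c'=\ell^2c.$$

Transforming the block by $g$ about $z_i$ replaces $X_i(\theta)$ by $X_i(g^{-1}\theta)$. This is the setting of Appendix A, with $\Theta=\mathrm D_4$ and with $c'$ in place of $c$.

No term of $F_\theta$ involves two bits of the same block. For $v$ in block $i$, the coefficient of $a'_{v,\theta}$ is $a''_{v+\ell\theta e_1,\theta}$, and that of $a''_{v,\theta}$ is $a'_{v-\ell\theta e_1,\theta}$. Over all such $v$ and all $\theta$, these coefficients are distinct bits outside the block. So the $F_\theta$ are coupled.

Let the encoder have radius $r\le\alpha n=\varepsilon\ell/256$ and size $m\le(1-\varepsilon)|G|c$. Call a site *interior* if its patch lies inside its block. The *margin* of a block consists of its outer $2r$ rows and columns on each side, and has at most $8r\ell$ cells. Let the message $M_i$ consist of

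- the features $Y_v$ at the interior sites of block $i$, and
- all pixels and noise variables in its margin.

These messages are outputs of independent channels, which are $G$-equivariant by (1). The patch of a non-interior site lies in the union of the margins. The messages therefore suffice to simulate all features, and hence any head.

Each cell holds $8c$ bits of $X_i$, and the noise is independent of $X_i$. So (2) and the chain rule give

$$I(X_i;M_i)\le\ell^2m+64r\ell c\le(1-3\varepsilon/4)\,|G|\,c'.$$

Apply Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$. Its parameter $d$ does not depend on $\ell$. For large $\ell$ we thus have $d<c'$ and $\lambda\le(1-\varepsilon/2)|G|$. By (11), the accuracy is at most

$$\tfrac12+\tfrac\varepsilon2+4(1-\varepsilon/2)^{q^2}\le\tfrac12+\varepsilon.\qquad∎$$

## C Proofs for keypoint tasks

### C.1 Sizes of intersecting sets

For independent uniform $g_1,\dots,g_k$, the expected size of $\bigcap_ig_iU$ is $|G|(|U|/|G|)^k$. If $U$ is $k$-intersecting, this is at least $1$, which gives the lower bound in (4).

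By [8, Theorem 1.3(a)], $\mathrm C_N$ has a subset $U$ of size at most $72N^{1-1/k}$ containing a translate of every $k$-element subset. For $N<k$ we take $U=\mathrm C_N$, which satisfies the same size bound. In both cases $U$ is $k$-intersecting. If $t$ is a reflection, every left translate of $U\cup tU$ in $\mathrm D_N$ contains a rotated copy of $U$. Hence $\kappa_k(\mathrm D_N)\le2\kappa_k(\mathrm C_N)$, which gives the upper bound.

The $|G|$ translates of a proper subset have empty intersection, so $\kappa_k(G)=|G|$ for $k\ge|G|$.

For $k=2$ the condition is $UU^{-1}=G$, which forces $|U|(|U|-1)\ge|G|-1$. The sets in Section 3 satisfy the condition and have the least size this inequality allows.

### C.2 Proof of Theorem 2

Let $D$ be the conventional head, and let $U$ be $k$-intersecting of size $\kappa_k(G)$. At site $v_i$, compute the lift $a_i$ from (3), draw $\xi_i\in G$ uniformly, and store $\operatorname{pool}_U(a_i,\xi_i)$. This takes at most $|G|\,2^{c|U|}$ values. A transformation $h$ sends $\xi_i$ to $h\xi_i$ and leaves the stored views unchanged, so (1) holds.

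The new head draws $g$ uniformly from the nonempty set $T=\bigcap_i\xi_iU$. It knows $a_i(g)$ for every $i$, and applies $D$ to the pairs $(g^{-1}v_i,a_i(g))$. This is exactly the conventional prediction on $(g^{-1}\cdot f,g^{-1}V)$.

The set $T$ is independent of the data and has a left-invariant law. So $g$ is uniform on $G$ and independent of the data. By invariance of the task, the error equals $\delta$.

For the deterministic version, fix a representative $a^*$ in each orbit of lifted vectors. Store

$$C=\{\xi\in G:\xi\cdot a^*=a\}\qquad\text{and}\qquad(a^*(u))_{u\in U},$$

with $C$ encoded by its indicator in a regular field. A transformation $h$ sends $C$ to $hC$ and fixes $a^*$, so (1) holds. The set $C$ is a coset of a subgroup. Subgroups of $G$ are generated by two elements, so $C$ takes at most $|G|^3$ values.

Since $a(\xi u)=a^*(u)$ for $\xi\in C$, the head can proceed as before with $T=\bigcap_iC_iU$. Its error is at most the sum of the conventional errors on the $|G|$ transformed inputs, which is $|G|\delta$. ∎

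### C.3 Proof of Theorem 3

Divide the unit disk into $|G|$ sectors $g\Delta$, where $\Delta$ is an open fundamental sector, and into $c$ concentric rings. The *motif* of $x\in(\mathbb F_2^c)^G$ has value $x(g)_j$ on ring $j$ of sector $g\Delta$, and is zero elsewhere. Transforming it by $g$ gives the motif of $g\cdot x$.

Take $\Theta=G$ and

$$F_g(X)=\sum_{i<j}\langle X_i(g),X_j(g)\rangle.$$

These functions are coupled, with $t_{i,g}=\sum_{j\neq i}X_j(g)$. Draw $(X,y)$ as in (9).

Choose $k$ points at mutual distance more than $r+1$, and transform them all by one independent uniform element of $G$ to obtain $v_1,\dots,v_k$. Place the motif of $X_i$ at $v_i$. This task is $G$-invariant. A conventional encoder reads the $c$ rings of $\Delta$, and its head returns $F_e(X)=y$.

A steerable encoder sees one motif per site. Its features are thus outputs of equal, independent, equivariant channels, and Lemma 2 applies by (2). Eq. (11) gives (6).

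For (7), let $p=\Pr[|J_1|<\kappa_k(G)]$. Some set $U$ with $|U|<\kappa_k(G)$ satisfies $\Pr[J_1=U]\ge p\,2^{-|G|}$. By invariance, all left translates of $U$ have this same probability. Since $U$ is not $k$-intersecting, some $k$ of them have empty intersection. The $J_i$ are i.i.d., so (10) gives

$$\big(p\,2^{-|G|}\big)^k\le\Pr\Big[\bigcap_iJ_i=\emptyset\Big]\le2\delta+2\varepsilon.$$

Combining this with $(m+2)/(c-d)\ge\mathbb E|J_1|\ge(1-p)\,\kappa_k(G)$ proves (7). ∎

## D Proof of Theorem 4

**The task.** A motif is now a unit disk with $N$ equal sectors, centered at the angles $2\pi j/N$, each carrying a sign. On the ray of angle $2\pi j/N$, place two motifs $X_j,X'_j\in\{\pm1\}^N$ at distances $R$ and $2R$ from the origin. Their centers are the sites, and $R$ is so large that sites are more than $r+1$ apart.

Draw $y\in\{\pm1\}$ uniformly, and draw the signs uniformly subject to

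$$X_j(j)\,X'_j(j)=y\qquad\forall j.$$

This distribution is $\mathrm D_N$-invariant. Rotating the whole scene by a uniform angle $\omega$ makes it $\mathrm O(2)$-invariant.

**The conventional network.** The encoder stores the sign at $v+(\frac12,0)$. Almost surely this point lies, in every motif, in the sector $j$ whose ray is closest to the positive horizontal axis. The head multiplies the two features on that ray and obtains $y$.

**The lower bound.** Condition on $\omega$. Each motif passes independently through the same channel, which is equivariant under cyclic shifts.

Let $X$ be a uniform motif with output $Y$. Its signs are independent, so $\sum_jI(X(j);Y)\le I(X;Y)\le m$. By equivariance the $N$ terms are equal. Put $u_j(Y)=\mathbb E[X(j)\mid Y]$. Then $\mathbb Eu_j=0$, and Pinsker's inequality gives

$$\mathbb Eu_j^2\le(2\ln2)\,m/N.$$

Let $P_0$ be the law of all features when all motifs are independent and uniform. Their law $P_y$ under label $y$ has density $\prod_j\big(1+y\,u_j(Y_j)u_j(Y'_j)\big)$ with respect to $P_0$. Therefore

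$$\chi^2(P_y\,\|\,P_0)=\prod_j\big(1+(\mathbb Eu_j^2)^2\big)-1\le e^{2m^2/N}-1.$$

If $2m^2>N$, the claimed bound exceeds $1$. Otherwise the right side is at most $4m^2/N$, so each $P_y$ is within total variation distance $m/\sqrt N$ of $P_0$. The accuracy is then at most

$$\tfrac12+\tfrac12\operatorname{TV}(P_{+1},P_{-1})\le\tfrac12+m/\sqrt N.\qquad∎$$
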